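# Disclosure in contests between groups of unequal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether revealing valuations within groups raises expected aggregate investment in a best-shot all-pay contest between two groups of sizes $k<m$. Valuations are i.i.d. with finite mean, everyone participates, and an informed group is represented by its highest valuation member. Boosey, Brookins and Ryvkin proved that such disclosure raises investment for groups of equal size and conjectured the same for unequal sizes. The conjecture fails for every $k$, and we determine how much of it survives. As $k$ grows, the smallest $m$ at which it fails for some distribution has exact order $k^{13/3}\ln k$. For $k\ge2$, it holds for all distributions whenever $m\le 2k^4(k-1)/(k+1)$. The supremum, over $m$ and distributions, of the ratio of investment without disclosure to investment with disclosure is $1+(4/27+o(1))k^{-3}$.

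**Keywords:** group contest, best shot, information disclosure, asymmetric all-pay auction

**JEL codes:** C72, D82

## 1 Introduction

Rival groups are seldom of the same size. A small studio pitches against a large agency, and a lone inventor competes with a corporate laboratory. When each side is judged by its best proposal, a member has reason to hold back, since a colleague may be working on something better. An organizer can remove this doubt by revealing valuations within each group.

Boosey, Brookins and Ryvkin (2026, henceforth BBR) prove that such *within-group disclosure* (WD) yields more expected aggregate investment than *no disclosure* (ND) when groups have a common size of at least two. In their Section 6.1 they turn to two groups of sizes $k<m$ with full participation. They find the same ranking in all their computations and conjecture that it always holds.

In this paper, we settle that conjecture. It already fails when one individual faces a group of thirteen. For every $k$, it fails for some distribution of valuations once $m\ge Ck^{13/3}\ln(2k)$, where $C$ is an absolute constant. For $m$ large enough, WD can also do worse than full disclosure. Thus the best of BBR's three policies under equal sizes and full participation can become the worst.

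We then show that the construction cannot be improved in two respects. First, for large $k$, no distribution reverses the ranking while $m\le ck^{13/3}\ln k$, where $c>0$ is another absolute constant. Second, ND can exceed WD by a proportion $(4/27+o(1))k^{-3}$, and by no more. We also give explicit conditions for small groups. For example, the conjecture holds for every distribution when a group of three faces at most 81 rivals, which helps explain why computations did not uncover a failure.

The reversal arises because ND handicaps the larger group. A member of that group with a middling valuation is unlikely to be its best member, so she bids as though the prize were worth little. This encourages the smaller group. For the encouragement to outweigh free riding, the larger group must almost always have a much higher top valuation. With a common distribution, that requires a large difference in size.

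Section 2 discusses earlier work and Section 3 sets out the model. Section 4 compares the two policies, Section 5 presents the counterexamples and matching bounds, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Related literature

The best-shot group contest with private valuations is due to Barbieri and Malueg (2016). For two groups that differ only in size, they characterize the ND equilibrium and show that members of the smaller group bid more aggressively. Their method, which we also use, is the matching of types introduced by Amann and Leininger (1996) for asymmetric all-pay auctions. Barbieri et al. (2019) study the sharing of information within groups under weakest-link aggregation.

The closest paper is BBR. Their Proposition 2 ranks WD above ND for equal sizes, and their Corollary 1 also ranks it above full disclosure when entry is full. For unequal sizes they derive investment formulas and report numerical evidence. We know of no earlier proof or counterexample for their conjecture.

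The idea that weakening a strong contestant can raise total effort is not new. It underlies the exclusion principle of Baye, Kovenock and de Vries (1993), and Kirkegaard (2007, 2012) develops it under incomplete information. In our setting the handicap is determined by group size and applies to both sides. The question is how large the size difference must be before it pays.

## 3 Model setup

Group 1 has $k\ge1$ members and group 2 has $m>k$. All players participate and are risk neutral. Valuations are drawn independently from a distribution $F$ on an interval in $\mathbb R_+$. As in BBR, $F$ has a continuous density that is positive almost everywhere. We also require a finite mean, and call such distributions *admissible*. Let $v(u)=F^{-1}(u)$.

Players simultaneously choose and pay nonnegative investments, or bids. A group's investment is the largest bid of its members. Each member of the group with the higher investment receives her valuation.

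**Information disclosure.** Under ND, a player knows only her own valuation. Under WD, she knows all valuations in her group. Under full disclosure (FD), she knows all valuations. Following BBR, under WD and FD only a group's *leader*, its highest valuation member, is active.

**Analysis.** We use the monotone equilibria of BBR's Section 6.1, in which members of a group follow a common strategy. If quantiles $u_1$ and $u_2$ of the two groups make the same bid $b>0$, then

$$db=v(u_1)u_1^{k-1}\,d(u_2^m)=v(u_2)u_2^{m-1}\,d(u_1^k)\quad\text{under ND},\tag{1}$$

$$db=v(u_1)\,d(u_2^m)=v(u_2)\,d(u_1^k)\quad\text{under WD}.\tag{2}$$

The top quantiles are matched with each other. Bids reach zero when one group runs out of types, and the remaining types of the other group bid zero.

**The principal's objective.** Expected aggregate investment is the expected sum of the two groups' investments. Under ND and WD it equals $\int(2-u_1^k-u_2^m)\,db$, and we denote it by $B_{\rm N}$ and $B_{\rm W}$. Under FD it is

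$$B_{\rm F}=\mathbb E\Big[\frac{v_{(2)}}2+\frac{v_{(2)}^2}{2v_{(1)}}\Big],$$

where $v_{(1)}\ge v_{(2)}$ are the leaders' valuations (Baye, Kovenock and de Vries, 1996).

Throughout, $\rho=k/m$, $\theta=1-1/k$, and $a_+=\max\{a,0\}$.

## 4 Comparing the two policies

### 4.1 No disclosure

Label types from the top down by an index $t\ge0$, defined by

$$k\int_{u_1(t)}^1\frac{du}{v(u)}=t=m\int_{u_2(t)}^1\frac{du}{v(u)}.$$

By (1), types with the same index make the same bid under ND. Put

$$v_i=v(u_i),\quad w_1=u_1^{k-1},\quad w_2=u_2^{m-1},\quad x=1-u_1^k,\quad y=1-u_2^m,\quad s=1-y.$$

Thus $w_i$ is the probability that a given type is her group's leader. Group 1 runs out of types at $\bar t=k\int_0^1du/v(u)\le\infty$, and group 2 at $\bar t/\rho$. Beyond these points we set $u_i=v_i=w_i=0$. We have $u_2(t)=u_1(\rho t)$ and

$$x'=v_1w_1,\qquad y'=v_2w_2,\qquad v_2(t)=v_1(\rho t)\ge v_1(t).\tag{3}$$

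In particular, $x$ and $y$ are concave and rise from 0 to 1. Bernoulli's inequality, $u_1\le u_2$, and $\int_0^tv_1=k(1-u_1)$ give

$$1-x\le w_1\le1-\theta x,\quad s\le w_2\le1-\frac y2,\quad \rho y\le x\le\int_0^tv_1\le-\ln(1-x).\tag{4}$$

Integrals without limits run over all indices. From (1),

$$B_{\rm N}=\int v_1w_1\,(x+y)\,dy.\tag{5}$$

### 4.2 Within-group disclosure

Keep the same labels. By (2), type $t$ of group 2 now makes the same bid as type $\nu(t)$ of group 1, where $\nu(t)$ is the smallest solution of $\int_0^{\nu}w_1=\int_0^tw_2$.

**Lemma 1.** *For all $t$, $\Delta(t):=\int_0^t(w_1-w_2)\ge0$. Hence $\nu(t)$ exists and $\nu(t)\le t$.*

In BBR's notation, the lemma says that the matching functions satisfy $\gamma_{\rm W}\le\gamma_{\rm N}$ wherever both are defined. This corrects their remark that the two are not ordered. We obtain

$$B_{\rm W}=\int v_1(\nu)\,[x(\nu)+y]\,dy.\tag{6}$$

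In (5) and (6), the terms in $y$ are the larger group's investment. That group therefore always invests at least as much under WD.

To compare the totals, let $X(t)=\int_0^tx\,dy$. By (2), (4) and Lemma 1,

$$x(\nu(t))=\int_0^tv_1(\nu)w_2\ge\int_0^ts\,dx=s(t)x(t)+X(t).$$

Hence $B_{\rm W}\ge\int v_1(\nu)y\,dy+\int v_1(sx+X)\,dy$. On the other hand,

$$w_1(x+y)\le(1-\theta x)(x+y)=y+sx+\frac{xy}k-\theta x^2.$$

It follows that

$$B_{\rm N}-B_{\rm W}\le D-T,\qquad T=T_1+T_2+T_3,\tag{7}$$

where

$$D=\frac1k\int v_1xy\,dy,\qquad T_1=\int[v_1(\nu)-v_1]\,y\,dy,$$

$$T_2=\int v_1X\,dy,\qquad T_3=\theta\int v_1x^2\,dy.$$

All four terms are nonnegative, and they are finite because $F$ has a finite mean.

The function $v_1$ is left-continuous and decreases to zero. Let $\lambda$ be the measure on $(0,\infty)$ with $\lambda([t,\infty))=v_1(t)$. By Fubini's theorem,

$$D-T_2-T_3=\int\Psi\,d\lambda,\qquad\Psi(\tau)=\int_0^\tau(qx-\theta x^2)\,dy,\quad q=\Big(1+\frac1k\Big)y-y(\tau),\tag{8}$$

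$$\int y^2\,d\lambda=2\int v_1y\,dy\le2B_{\rm W}.\tag{9}$$

Suppose $k\ge2$. Where $q\le0$, we have $qx-\theta x^2<\rho qy$. Where $q>0$, we have $qx-\theta x^2\le q^2/(4\theta)$. Integrating these bounds over $y$ gives

$$\Psi(\tau)<\Big[\frac1{12(k^3-k)}-\frac{\rho k^2}{6(k+1)^2}\Big]y(\tau)^3.\tag{10}$$

This leads to our first result.

**Proposition 1.** *Let $2\le k<m$ and let $F$ be admissible, with density $f$. Then $B_{\rm W}>B_{\rm N}$ if either*

*(i) $m\le2k^4(k-1)/(k+1)$, or*

*(ii) the elasticity $vf(v)/F(v)$ is everywhere at least $1/(k-1)$.*

*Proof.* Condition (i) says that the bracket in (10) is nonpositive.

Under (ii), $v(u)/u^{k-1}$ is nonincreasing, so $v_1/u_1^{k-1}\ge v_2/u_2^{k-1}$ for $t<\bar t$. For $k=2$, this reads $(-\ln(1-x))'\ge(-\ln(1-y))'$, and so $x\ge y$. For $k\ge3$, it gives

$$\Big(\frac1{1-x}\Big)'=\frac{v_1}{u_1^{k+1}}\ge v_2\ge y',$$

and so $x\ge y/(1+y)\ge y/2$. In both cases $(k-1)x\ge y$, which implies $T_3\ge D$. Since $T_2>0$, the claim follows from (7). ∎

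For $k=2,3,4,5$, part (i) covers $m$ up to 10, 81, 307 and 833. The condition in part (ii) is the one BBR use to compare FD with ND, evaluated at the smaller size.

## 5 When disclosure lowers investment

### 5.1 Counterexamples

It is convenient to let $v$ be a positive, nondecreasing step function. Formulas (5) and (6) still make sense, and Appendix A.2 shows that their values are limits of those for admissible distributions with bounded support. Strict rankings therefore carry over to the model.

**Example 1.** Let $k=1$ and $m=13$. A valuation equals 3 with probability $1/5$ and 1 otherwise.

Under WD, (2) gives $x(\nu)=y$ for $y\le1/5$, where $v_1(\nu)=3$. After that, $x(\nu)$ has slope $1/3$ in $y$ up to $y=1-0.8^{13}$, and slope 1 beyond. Hence

$$B_{\rm W}=\frac{13}{15}+\frac{0.8^{26}}3\approx0.868.$$

Under ND, write $y=1-(1-z/13)^{13}$. Then $x=z$ for $z\le1/5$, and $x=z/3+2/15$ until $x$ reaches 1. Both integrals below have polynomial integrands in $z$, and

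$$B_{\rm N}=3\int_{z=0}^{1/5}(z+y)\,dy+\int_{z=1/5}^{13/5}\Big(\frac z3+\frac2{15}+y\Big)dy\approx0.877.$$

The gap can be much larger. Let the high valuation be 5, give it probability $m^{-1/2}$, and let $m\to\infty$. The same calculation yields $B_{\rm W}\to3/5$ and

$$B_{\rm N}\to\int_0^5\Big(\frac z5+1-e^{-z}\Big)e^{-z}dz>0.685.$$

When $k>1$, the smaller group also free rides under ND, and we use three valuations. For a small constant $\varepsilon_0>0$, set

$$M=6(k+2),\qquad s_0=\frac4{3(k+1)},\qquad\varepsilon=\frac{\varepsilon_0}{k^3},\qquad H=\frac1\varepsilon,$$

$$v(u)=\begin{cases}H,&u^m\ge s_0,\\ M,&\varepsilon\le u^m<s_0,\\ 1,&u^m<\varepsilon.\end{cases}\tag{11}$$

**Proposition 2.** *There is an absolute constant $C$ such that, for all $k\ge1$ and $m\ge Ck^{13/3}\ln(2k)$, some admissible $F$ with bounded support has $B_{\rm N}>B_{\rm W}$. For each $k$ and all sufficiently large $m$, $F$ can be chosen so that $B_{\rm F}>B_{\rm W}$ as well.*

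The exponent reflects two competing effects. The smaller group's leader usually has valuation 1, and the handicap on the larger group's middle types then gains an amount of order $k^{-3}$. Occasionally she has a higher valuation, and ND can then lose an amount of order $k^7(\rho\ln k)^3$. The two are comparable when $m$ is of order $k^{13/3}\ln k$.

### 5.2 The smallest possible size difference

One might expect a better distribution to reverse the ranking sooner. Up to the constant, none does.

**Proposition 3.** *There are absolute constants $c>0$ and $k_0$ such that $B_{\rm W}>B_{\rm N}$ for every admissible $F$ whenever $k\ge k_0$ and $k<m\le ck^{13/3}\ln k$.*

The proof shows that any counterexample must resemble (11). The larger group needs a range of intermediate types over which $s$ falls by a power of $k$. The smaller group draws from the same types, and $T_1$ limits how wide that range can be.

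### 5.3 The largest possible loss

Let $\Gamma_k$ be the supremum of $B_{\rm N}/B_{\rm W}$ over all $m>k$ and all admissible $F$.

**Proposition 4.** *We have $1.14<\Gamma_1\le3/2$ and, for $k\ge2$,*

$$\frac4{27(k+1)^3}\le\Gamma_k-1\le\frac1{6(k^3-k)}.$$

*Moreover, $k^3(\Gamma_k-1)\to4/27$ as $k\to\infty$.*

Thus withholding information raises investment by less than 2.8% if the smaller group has two members, and by less than 0.7% if it has three or more.

## 6 Concluding remarks

Within-group disclosure need not raise investment when two groups differ in size. For a designer, however, the exceptions are limited. If the smaller group has at least two members, a reversal requires a rival whose size exceeds an explicit quartic bound, and the loss is then small. Substantial losses occur only when an individual faces a group.

We have not determined $\Gamma_1$ exactly or the best constants in Propositions 2 and 3. The analysis also leaves aside costly entry and contests among three or more groups.

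## Appendix A: Remaining derivations and proofs

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that do not depend on $k$, $m$ or $F$. For $\tau\le\bar t$, define

$$\mu(\tau)=\sup\{t:\nu(t)\le\tau\}=\sup\Big\{t:\int_\tau^tw_2\le\Delta(\tau)\Big\}.$$

### A.1 Proof of Lemma 1

If $t\ge\bar t$, then, since $1/v$ is nonincreasing,

$$\int_0^tw_1=\int_0^1\frac{d(u^k)}{v(u)}\ge\int_0^1\frac{d(u^m)}{v(u)}\ge\int_0^tw_2.$$

Now let $t<\bar t$. Define $U(r)$ by $\int_{U(r)}^1du/v(u)=r$. For real $j\in[k,m]$, put $I(j)=j\int_0^{t/j}U(r)^{j-1}dr$, so that $\Delta(t)=I(k)-I(m)$. With $a=U(t/j)>0$, differentiation gives

$$I'(j)=\int_a^1\big[u^{j-1}(1+j\ln u)-a^{j-1}\big]\frac{du}{v(u)}.$$

For every $b\in[a,1]$, the integral of the bracket over $[a,b]$ is

$$b^j\ln b-a^j\ln a-a^{j-1}(b-a)\le a^j\Big[\ln\frac ba-\frac ba+1\Big]\le0.$$

The nonincreasing function $1/v$ is, almost everywhere, a nonnegative mixture of indicators of such intervals. Hence $I'(j)\le0$. ∎

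### A.2 Approximation of step functions

Let $v$ be a nondecreasing step function with values in $[1,H]$. Choose functions $v^{(n)}:[0,1]\to[1/2,2H]$ with continuous positive derivatives that converge to $v$ almost everywhere. They are quantile functions of admissible distributions.

By (3) and (5), $B_{\rm N}=\int(x+y)x'y'\,dt$. By (2), the same formula gives $B_{\rm W}$ if $x$ and $y$ are redefined by

$$\int_{1-x}^1\frac{dr}{v(r^{1/k})}=t=\int_{1-y}^1\frac{dr}{v(r^{1/m})}$$

and capped at 1. In both cases the approximating functions $x^{(n)},y^{(n)}$ converge pointwise. They are concave, so their derivatives converge almost everywhere. The derivatives are at most $2H$ and vanish for $t>2m$. Bounded convergence now applies to $B_{\rm N}$ and $B_{\rm W}$, and it applies directly to $B_{\rm F}$.

### A.3 Proof of Proposition 2

Use (11) with $\varepsilon_0\le1/324$, so that $\varepsilon M^2\le1$. Let $\ell=\ln(1/\varepsilon)$ and assume

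$$(\rho\ell)^3\le\varepsilon^4M^2.\tag{12}$$

Then $\rho\ell\le\varepsilon$. The measure $\lambda$ has atoms of sizes $H-M$, $M-1$ and $1$, at points $\tau_H<\tau_M<\bar t$. By (5) and (6),

$$B_{\rm W}-B_{\rm N}=\int\Phi\,d\lambda,\qquad\Phi(\tau)=\int_0^{\mu(\tau)}[x(\nu)+y]\,dy-\int_0^\tau w_1(x+y)\,dy.$$

**The first two atoms.** We have $\int_0^{\tau_M}v_1=k(1-\varepsilon^{1/m})\le\rho\ell$. Thus $\tau_H\le\rho\ell/H$ and $\tau_M\le\rho\ell/M$. Let $\tau$ be either point, and put $\delta=H\tau\le1/18$.

Since $x(t),y(t)\le Ht$, we have $\Delta(\tau)\le\int_0^\tau y\le\tau\delta/2$, and $w_2>1/2$ on $[0,2\tau]$. Hence $\mu(\tau)\le\tau(1+\delta)$. Using $x(\nu)\le x$ and $1-w_1\le x$,

$$\Phi(\tau)\le\int_\tau^{\mu(\tau)}(x+y)\,dy+\int_0^\tau x(x+y)\,dy\le6\delta^3.$$

Together, these atoms contribute at most $12(\rho\ell)^3H^3/M^2\le12\varepsilon$.

**The last atom under WD.** Here $\mu(\bar t)=\infty$. For $s\ge\varepsilon$,

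$$x(\nu)=\int_0^\nu v_1w_1\le\varepsilon+\int_0^\nu w_1=\varepsilon+\int_s^1\frac{d\sigma}{v(\sigma^{1/m})}\le2\varepsilon+\frac{(s_0-s)_+}M.$$

Therefore

$$\int[x(\nu)+y]\,dy\le\frac12+\frac{s_0^2}{2M}+3\varepsilon.\tag{13}$$

**The last atom under ND.** Let $\zeta(t)=\int_0^t\max\{v_1,1\}$, so that $u_1=(1-\zeta/k)_+$. We claim that

$$w_1(x+y)\ge P(\zeta,s):=1-s+\Big(\frac1k+\theta s\Big)\zeta-\Big(1+\frac1k+\frac s2\Big)\zeta^2.$$

If $\zeta\ge1$, then $P\le0$. Otherwise the left side is $2u_1^{k-1}-u_1^{2k-1}-su_1^{k-1}$. The second derivative of $2u^{k-1}-u^{2k-1}$ is at least $-2k^2$ on $(0,1]$. Taylor's theorem gives

$$2u_1^{k-1}-u_1^{2k-1}\ge1+\frac\zeta k-\zeta^2,\qquad u_1^{k-1}\le1-\theta\zeta+\frac{\zeta^2}2,$$

which proves the claim.

Let $\zeta_0(s)=[\ln(s_0/s)]_+/M$. We have $t\le\zeta\le t+\varepsilon$ and

$$t=\int_s^1\frac{\sigma^{1/m-1}}{v(\sigma^{1/m})}\,d\sigma.$$

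For $\sigma\ge\varepsilon$, we have $\sigma^{1/m}\ge1-\ell/m\ge1-\varepsilon$. So for $s\ge\varepsilon$, $|\zeta-\zeta_0|\le\varepsilon(1-\ln s)$, and

$$|P(\zeta,s)-P(\zeta_0,s)|\lesssim\varepsilon(1-\ln s)^2.$$

Also $P\le5/4$ everywhere. Integrating over $s$,

$$\int w_1(x+y)\,dy\ge\int_0^1P(\zeta_0,s)\,ds-O(\varepsilon),$$

where

$$\int_0^1P(\zeta_0,s)\,ds=\frac12+\frac{s_0}M\Big(\frac1k+\frac{\theta s_0}4\Big)-\frac{s_0}{M^2}\Big(2+\frac2k+\frac{s_0}8\Big).$$

**The comparison.** Combining the three estimates,

$$B_{\rm N}-B_{\rm W}\ge\frac{s_0}M\Big[\frac1k-\frac{(k+1)s_0}{4k}-\frac{2+2/k+s_0/8}M\Big]-O(\varepsilon).$$

Each subtracted term in the bracket is at most $1/(3k)$, so

$$B_{\rm N}-B_{\rm W}\ge\frac2{27k(k+1)(k+2)}-O(\varepsilon).\tag{14}$$

This is positive for all $k$ if $\varepsilon_0$ is a small enough absolute constant. Condition (12) reads $m\ge k\ell\varepsilon^{-4/3}M^{-2/3}$, which holds when $m\ge Ck^{13/3}\ln(2k)$ for a suitable $C$.

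Finally, fix $k$ and $\varepsilon_0$, and let $m\to\infty$. Each of the first two atoms contributes $O(H\delta^2)\to0$ to $B_{\rm W}$. Thus the right side of (13) bounds $\limsup B_{\rm W}$. Both leaders have valuations in $[1,M]$ with probability $s_0^{1+\rho}$, so

$$B_{\rm F}\ge\frac12+\frac{s_0^{1+\rho}}{2M}\to\frac12+\frac{s_0}{2M}.$$

Since $s_0<1$, this limit exceeds the bound in (13) when $\varepsilon_0$ is small. Appendix A.2 completes the proof. ∎

### A.4 Estimates satisfied by every counterexample

Suppose $k\ge3$ and $B_{\rm N}\ge B_{\rm W}$. Then $T\le D$ by (7), and $\rho<k^{-3}$ by Proposition 1. Multiplying all valuations by a constant rescales $t$ and leaves $B_{\rm N}/B_{\rm W}$ unchanged, so we normalize $y(1)=1/2$. By concavity, $y(t)\ge t/2$ on $[0,1]$, and $y'\ge1/4$ wherever $y\le1/4$.

Define

$$\kappa(\tau)=y(\tau)\big[y(\mu(\tau))-y(\tau)\big]+\frac12\int_0^\tau x^2\,dy.$$

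Since $T_1=\int\big(\int_\tau^{\mu(\tau)}y\,dy\big)\lambda(d\tau)$ and $\theta\ge1/2$,

$$\int\kappa\,d\lambda\le T_1+T_3\le T.\tag{15}$$

**Lemma 2.** *For finite $\tau\in(0,\bar t]$, with functions evaluated at $\tau$ unless indicated otherwise:*

*(a) $\kappa\gtrsim\tau y^2sv_1$;*

*(b) $\kappa\gtrsim\tau^3$ if $y\le1/8$;*

*(c) $\kappa\gtrsim\tau v_1\min\{1,Rs(R\tau)\}$ if $y\ge1/8$, $x\le1/64$ and $2\le R\le1/\rho$.*

*Proof.* Suppose first that $x>y/8$. Concavity of $x$ and $y$ gives $\kappa\ge\tau x^2y'/6\gtrsim\tau y^2y'$. Part (a) follows from $y'\ge v_1s$, and part (b) from the normalization. The hypotheses of (c) exclude this case.

Now suppose $x\le y/8$. By (4) and concavity,

$$\Delta(\tau)\ge\int_0^\tau\Big(\frac{y(t)}2-x(t)\Big)dt\ge\frac{\tau y}8.$$

Since $w_2\le1$, we get $\mu\ge\tau(1+y/8)$. By concavity again,

$$\kappa\ge\frac{y^2}8\,[y(2\tau)-y(\tau)].$$

On $[\tau,2\tau]$ we have $s'\le-v_1(\tau)s$, and (4) gives $\tau v_1(\tau)\le1$. The bracket is therefore at least $s(1-e^{-\tau v_1})\gtrsim s\tau v_1$, proving (a). If $y\le1/8$, then $y(2\tau)\le1/4$ and the bracket is at least $\tau/4$, proving (b).

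For (c), $v_2\ge v_1(\tau)$ on $[\tau,R\tau]$, so

$$y(\mu)-y(\tau)\ge v_1(\tau)\int_\tau^{\min\{\mu,R\tau\}}w_2\ge v_1(\tau)\min\{\Delta(\tau),(R-1)\tau s(R\tau)\}.$$

Since $\Delta(\tau)\ge\tau/64$, the claim follows. ∎

For $t<t'$, the difference $v_1(t)^2-v_1(t')^2$ is the $\lambda\otimes\lambda$ measure of the pairs whose minimum lies in $[t,t')$. Hence

$$v_1(t)^2\le v_1(t')^2+2\int_{[t,t')}v_1\,d\lambda.\tag{16}$$

Define a measure $\pi$ by $d\pi=v_1^2sy^2\,dt$. Its total mass $J$ is positive, and it is finite because $d\pi\le v_1\,dy$.

**Lemma 3.** *The following hold:*

*(a) $\int\tau y^2sv_1\,d\lambda\lesssim T$;*

*(b) $\int(s+x)\,d\pi\lesssim T$;*

*(c) $T\le D\lesssim J/k$.*

*Proof.* Part (a) follows from (15) and Lemma 2(a). For the other parts, write

$$T_2=\iint_{t<t'}v_1(t')[y(t')-y(t)]\,dy(t')\,dx(t),$$

$$kD=\iint_{t<t'}v_1(t')y(t')\,dy(t')\,dx(t).$$

(b) Where $x>1/2$, we have $(s+x)\,d\pi\le8v_1x^2\,dy$, which contributes at most $16T_3$. Where $x\le1/2$, define $t^+$ by $y(t^+)=y(t)+y(t)s(t)/2$, and apply (16) with $t'=t^+$.

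For $\tau\in[t,t^+)$, we have $s(t)\le2s(\tau)$ and $y(t)\le y(\tau)$. By Fubini's theorem, the integral term of (16) contributes at most $8\int\tau y^2sv_1\,d\lambda\lesssim T$.

Since $v_1(t^+)\,dt\le2\,dx$, the other term contributes at most $2\int v_1(t^+)(s^2y^2+xsy)\,dx$. This is $O(T)$, because

$$T_2\ge\frac18\int v_1(t^+)s^2y^2\,dx,$$

$$T_3\ge\int x\Big(\int_t^\infty v_1\,dy\Big)dx\ge\frac12\int v_1(t^+)xsy\,dx.$$

(c) Pairs with $y(t')\ge2y(t)$ contribute at most $2T_2$ to $kD$. For fixed $t$, the integral over the other $t'$ is at most $2v_1y\min\{y,s\}\le4v_1y^2s$. Since $dx\le v_1\,dt$, we obtain $kD\le2T_2+4J\le2D+4J$. ∎

### A.5 Proof of Proposition 3

Keep the assumptions of Appendix A.4, and let $k$ exceed a large absolute constant. We show that $m\gtrsim k^{13/3}\ln k$.

Choose $t_1<t_2<t_3<t_4$ that divide $(0,\infty)$ into five intervals, each of $\pi$-mass $J/5$. By Lemma 3(b,c), monotonicity of $s$ and $x$, and (4),

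$$s(t_1)\lesssim\frac1k,\qquad x(t_4)\lesssim\frac1k,\qquad tv_1(t)\le\int_0^{t_4}v_1\lesssim\frac1k\quad(t\le t_4).\tag{17}$$

In particular, $t_1>1$ and $x(t_4)\le1/64$.

**Step 1: $T$ is small.** Let $A=v_1(1)$. Restricting Lemma 3(b) to $[1/2,1]$ gives $A^2\lesssim T\lesssim J/k$. The interval $[t_1,t_2]$ gives

$$J/5\le A^2\int_{t_1}^{t_2}s\,dt.\tag{18}$$

The last integral is therefore $\gtrsim k$. It is at most $s(t_1)t_2$. It is also at most $s(t_1)/v_2(t_2)$, because $y'\ge v_2s$. Hence

$$t_2\gtrsim k^2,\qquad v_2(t_2)\lesssim k^{-2}.\tag{19}$$

The interval $[t_3,t_4]$ gives $J/5\le s(t_3)v_1(t_3)\int_0^{t_4}v_1$. By (17), (19) and Lemma 3(c),

$$J\lesssim\frac{s(t_3)v_1(t_3)}k,\qquad T\lesssim\frac{s(t_3)}{k^3t_3}\lesssim k^{-6}.\tag{20}$$

**Step 2: $s$ falls by a power of $k$.** Let $t^*=k^{1/4}t_3$. Applying (16) on $[t_2,t_3]$,

$$J/5\le s(t_2)\Big[t_3v_1(t^*)^2+2\int_{[t_2,t^*)}\tau v_1\,d\lambda\Big].$$

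We have $s(t^*)t^*v_1(t^*)^2\lesssim\pi([t^*/2,t^*])\le J$. By Lemma 3(a,c), $s(t^*)$ times the integral in the bracket is $O(J/k)$. Multiplying the display by $s(t^*)/J$ yields

$$s(t^*)\lesssim k^{-1/4}s(t_2).\tag{21}$$

**Step 3: a bound on valuations.** Let $R=k^{3/4}$ and $\tau_1=t_3/R>1$, and define $\tau_0$ by $y(\tau_0)=1/8$. Since $Rs(t_3)\le1$, Lemma 2(c) gives $\kappa\gtrsim\tau v_1Rs(t_3)$ on $[\tau_0,\tau_1]$. For $t$ in that interval, (15), (16) and (20) imply

$$v_1(t)^2-v_1(\tau_1)^2\lesssim\frac T{tRs(t_3)}\lesssim\frac1{k^{7/2}t^*t}.$$

For $t\ge\tau_1$, (17) gives $v_1(t)\le v_1(\tau_1)\lesssim1/t^*$. For $t<\tau_0$, Lemma 2(b) and (15) give $v_1(t)-v_1(\tau_0)\lesssim T/t^3$. Thus, for all $t>0$,

$$v_1(t)\lesssim\frac1{t^*}+\frac{k^{-7/4}}{\sqrt{t^*t}}+\frac{k^{-6}}{t^3}.$$

**Step 4: the common distribution.** Substitute this bound into $v_2(t)=v_1(\rho t)$, and use (19):

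$$\int_{t_2}^{t^*}v_2\lesssim1+\frac{k^{-7/4}}{\sqrt\rho}+\int_0^\infty\min\{k^{-2},k^{-6}(\rho t)^{-3}\}\,dt\lesssim1+\frac{k^{-10/3}}\rho.$$

Here the integral of the minimum equals $\frac32k^{-10/3}/\rho$, and $k^{-7/4}\rho^{-1/2}\le(k^{-10/3}/\rho)^{1/2}$.

Now $(-\ln s)'=v_2/u_2$, and $u_2(t^*)=u_1(\rho t^*)\ge u_1(t_4)\ge1/2$. Together with (21), this gives

$$\frac14\ln k-O(1)\le\ln\frac{s(t_2)}{s(t^*)}\le2\int_{t_2}^{t^*}v_2\lesssim1+\frac{k^{-10/3}}\rho.$$

For large $k$, it follows that $m=k/\rho\gtrsim k^{13/3}\ln k$. ∎

### A.6 Proof of Proposition 4

**The explicit bounds.** For $k\ge2$, the upper bound follows from (7)–(10). For $k=1$, using $x\le1$ in (8) gives $\Psi\le y^2/4$, so (9) yields $\Gamma_1\le3/2$. Example 1 gives $\Gamma_1>1.14$.

For the general lower bound, let $m\to\infty$ and then $\varepsilon_0\to0$ in Appendix A.3. By (13) and (14),

$$\Gamma_k-1\ge\frac4{27k(k+1)(k+2)(1+s_0^2/M)}\ge\frac4{27(k+1)^3},$$

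since $k(k+2)s_0^2/M<1$.

It remains to show that $\limsup k^3(\Gamma_k-1)\le4/27$. It suffices to consider a sequence of contests with $k\to\infty$ and $B_{\rm N}-B_{\rm W}\ge B_{\rm W}/(8k^3)$. All estimates in Appendices A.4 and A.5 then apply.

**Step 1: $\int_0^tv_1$ is nearly linear.** By (9), $B_{\rm W}\ge A/8$. By Lemma 3(c) and (7), $J\gtrsim kD\gtrsim A/k^2$. Comparing with (17) and (20) gives

$$v_1(t_3)\gtrsim A,\qquad T\lesssim A/k^3.$$

Also, (17) and (18) give $T\lesssim J/k\lesssim A^2t_3/k^2$.

Put $\eta=k^{-3/2}$, define $\hat t$ by $s(\hat t)=\eta$, and let $L=v_1(\hat t)$. If $\hat t>t_3$, then (16) and Lemma 3(a) give

$$v_1(t_3)^2-L^2\lesssim\frac T{t_3\eta}\lesssim A^2k^{-1/2}.$$

If $\hat t\le t_3$, then $L\ge v_1(t_3)$. In either case $L\gtrsim A$.

Lemma 3(a) now yields $\int_{[1,\hat t)}\tau\,d\lambda\lesssim T/(\eta L)\lesssim\eta$. Since $T_2\gtrsim Lx(1)$, we also have $\int_0^1v_1\le2x(1)\lesssim k^{-3}$. Therefore

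$$0\le\int_0^tv_1-Lt\le\int_0^1v_1+\int_{[1,\hat t)}\tau\,d\lambda\lesssim\eta\qquad(t\le\hat t).\tag{22}$$

**Step 2: reduction to a single integral.** From (8), $\Psi\le xy^2/k^2$. By (4) and (22), $x=O(\eta)$ for $\tau<1$, and $x\le L\tau+O(\eta)$ for $1\le\tau<\hat t$. Using (9),

$$\int_{(0,\hat t)}\Psi\,d\lambda\lesssim k^{-2}\eta\,(L+B_{\rm W})\lesssim k^{-7/2}B_{\rm W}.$$

The remaining indices $\tau\ge\hat t$ have $\lambda$-mass $L$, and (9) gives $L\le2B_{\rm W}/(1-\eta)^2$. For these indices, $q\le1/k+\eta-s$. In (8), the range $s\ge4/(3k)$ contributes nothing positive, and the range $s\le\eta$ contributes at most $O(\eta/k^2)$.

Let $g_k(\sigma)$ be the value of $kx$ at $s=\sigma/k$. Then, uniformly in $\tau\ge\hat t$, we have $k^3\Psi(\tau)\le Q_k+o(1)$, where

$$Q_k=\int_{k^{-1/2}}^{4/3}\big[(1+k^{-1/2}-\sigma)g_k-\theta g_k^2\big]\,d\sigma.$$

By (7) and (8), it is enough to prove that $\limsup Q_k\le2/27$.

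**Step 3: the limit.** The functions $g_k$ are monotone. By Helly's theorem, pass to a subsequence that realizes the upper limit and along which $g_k\to g$ pointwise, with values in $[0,\infty]$. The integrands are uniformly bounded above, so Fatou's lemma gives

$$\limsup Q_k\le\int_0^{4/3}[(1-\sigma)g-g^2]\,d\sigma.$$

We may assume that $g$ is finite and square integrable, since otherwise the right side is $-\infty$. Then (4) and (22) give $g_k=kLt+o(1)$ at each $\sigma$.

By its definition, $t$ is a convex increasing function of $m(1-u_2)$. At $s=\sigma/k$, this variable equals $\ln(k/\sigma)+o(1)$. Hence $g$ is a nonnegative, nondecreasing, convex function of $r=\ln(4/(3\sigma))$. It is therefore a nonnegative mixture of the constant 1 and the functions $(r-a)_+$, $a\ge0$. Direct integration gives

$$\int_0^{4/3}\Big(1-\sigma-\frac r3\Big)d\sigma=0,$$

$$\int_0^{4/3}\Big(1-\sigma-\frac r3\Big)(r-a)_+\,d\sigma=\frac49e^{-a}(1-a-e^{-a})\le0.$$

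Finally, $-g^2\le r^2/36-rg/3$. Thus

$$\int_0^{4/3}[(1-\sigma)g-g^2]\,d\sigma\le\int_0^{4/3}\frac{r^2}{36}\,d\sigma=\frac2{27}.\qquad∎$$
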